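# Density Evolution for Networks of AI Agents: A Short Proof by Random Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghazadeh and Pishro-Nik model a network of AI agents as message passing on a random factor graph with Boolean verifiers and independent erasures. Their main theorem states that, for bounded degrees and a fixed number of rounds, the fraction of unresolved subclaims concentrates exponentially around a density-evolution prediction. The usual proof of such a theorem computes the mean by comparison with a tree, then controls fluctuations by edge switchings, Lipschitz estimates, and a martingale. We show that the second stage can be dropped. The tree comparison still holds, with error $O((k+1)/n)$, after $k$ other neighborhoods have been inspected. This bounds all moments, and Markov's inequality gives the full theorem with explicit constants. The proof is self-contained and uses no other concentration inequality.

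## I. Introduction

Density evolution (DE) predicts the behavior of a large sparse network from a recursion in a few numbers. It was developed for low-density parity-check (LDPC) codes [2], [3]. Aghazadeh and Pishro-Nik [1] recently extended it to agent networks, where variable nodes hold subclaims, check nodes evaluate Boolean functions, and observations, verdicts, and messages can all be erased. Their main result [1, Theorem 1] says that DE is accurate on bounded-degree random architectures, up to an exponentially small failure probability. This paper gives a shorter and more elementary proof.

### A. A toy example: inspecting coins

Toss $n$ independent coins of bias $p$, and let $\bar x$ be the fraction of heads. Inspect $k$ coins chosen uniformly with replacement. The probability that all show heads is $\mathbb E\,\bar x^k$. Each inspection finds a new coin except with probability at most $k/n$, so

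$$\mathbb E\,\bar x^k\le (p+k/n)^k .$$

Markov's inequality with $k\approx nt/2$ gives $\mathbb P\{\bar x>p+t\}\le e^{-\Omega(nt^2)}$. This proof of the Chernoff bound is due to Hązła and Holenstein [7], following [8], [9].

### B. From coins to agent networks

To learn whether a subclaim is resolved, one inspects a bounded neighborhood of it. The neighborhood looks like a fresh Galton–Watson tree unless the inspection meets a node seen before. The classical argument uses this fact for one inspection, to find the mean. It applies equally to the $k$th inspection, with a longer list of nodes to avoid. The coin calculation then handles the random graph, the hidden values, and all three kinds of erasure together.

### C. Main contributions

**C1. A short proof of the DE theorem (Theorem 1).** We recover every conclusion of [1, Theorem 1] under its hypotheses: bounded degrees, finitely many roles and templates, independent hidden values and erasures, and a fixed number of rounds.

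**C2. Two by-products (Corollaries 1 and 2).** The same calculation gives an upper tail that improves when the predicted erasure rate is small. It also proves the extension to deterministic graphs whose neighborhoods converge to the DE tree [1, Theorem 8].

### D. Organization of the paper

Section II discusses earlier work, Section III defines the model, and Section IV states the theorem. Section V covers limitations and deterministic graphs, and Section VI concludes. The complete proof is in the Appendix.

## II. Related Work

### A. Density evolution and configuration models

The combination of a tree comparison with an exposure martingale goes back to Luby *et al.* [2] and Richardson and Urbanke [3]. Raginsky and Sason [4] sharpen its constants, and Bordenave and Caputo [5] treat colored configuration models.

The most economical version we know is that of Bollobás and Riordan [6, Section 2], for untyped graphs with possibly unbounded degrees. They remark that exploring from two random vertices gives convergence in probability. For exponential bounds they turn to switchings and the Azuma–Hoeffding inequality. We instead continue the exploration to order $nt$ random vertices.

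### B. Concentration from product moments

Tail bounds from products over random indices appear in [7]–[10], and are developed further by Saks, Srinivasan, and Valieva [11]. Our moment step is that of [7, Theorems 2.1 and 3.2].

Conditioning on the record of earlier queries is also a known device. It is used for decision forests in [12, Lemma 24] and in multi-instance arguments in cryptography, such as [13]. Our comparison of real and ideal runs follows the pattern of Patarin's H-coefficient technique [14].

### C. What is new

The model, the recursion, and the theorem belong to [1], and Lemma 2 below is the same standard tree calculation as theirs. The contribution here is the conditional tree comparison of Lemma 1 and its use in place of the whole concentration stage. The conditioning costs one extra term in a union bound. We are not aware of an earlier proof of density evolution along these lines.

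*Table I. Ingredients of the three proofs.*

| Ingredient | [1] | [6, Section 2] | This paper |
|---|---|---|---|
| Comparison with a tree | Lemma 4, Corollary 7 | Lemma 4 | Lemma 1 |
| Recursion on the tree | Appendix B | (no decoder) | Lemma 2 |
| Switching bijection | Lemma 5 | Lemma 8 | not needed |
| Lipschitz estimates | Lemma 6 | Lemma 9 | not needed |
| Martingale and Azuma–Hoeffding | Lemma 7 onward | Lemma 8 | not needed |
| Separate bound for the noise | McDiarmid | (no noise) | not needed |

## III. The Role-Typed Boolean-Verifier-Node Model

### A. Roles, templates, and the ensemble

There are finitely many variable roles, check roles, and templates. A template $\theta$ specifies a check role, a Boolean function $f_\theta$, and a variable role for each input $j$ of $f_\theta$. A pair $\tau=(\theta,j)$ is a *socket type*, with variable role $r(\tau)$ and check role $s(\tau)$. The set of types is $\mathbb T$.

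The *profile* of a variable is $(r,d)$, where $r$ is its role and $d_\tau$ is its number of type-$\tau$ sockets. Here $d_\tau=0$ unless $r(\tau)=r$. Every variable and check has at most $D$ sockets in total, where $D\ge2$. For a law $\pi$ on profiles, put

$$m_\tau(\pi)=\mathbb E_\pi d_\tau,\qquad \pi^\tau(r,d)=\frac{d_\tau\,\pi(r,d)}{m_\tau(\pi)}\quad\text{when }m_\tau(\pi)>0 .$$

Call $\pi$ *balanced* if $m_{(\theta,j)}(\pi)$ does not depend on $j$.

Take $n$ variables whose profiles have a balanced empirical law $\pi_n$, and $n\,m_{(\theta,1)}(\pi_n)$ checks of each template $\theta$. Each side then has $n_\tau=n\,m_\tau(\pi_n)$ sockets of type $\tau$. The graph $G_n$ pairs them by a uniform bijection, independently for each type. Parallel edges are allowed and carry separate messages. If the profiles are themselves random, we condition on them.

Fix also a balanced target law $\pi$ with some $m_\tau(\pi)>0$, and let $m_*$ be the least positive $m_\tau(\pi)$. In the notation of [1], $\pi(r,d)=\pi^V_r\mathsf P^{(r)}_D(d)$ and $m_{(\theta,j)}(\pi)=\alpha\pi^C_\theta$.

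### B. Hidden values, observations, and channels

The following bits are drawn once, independently of each other and of the pairing.

- A variable $i$ of role $r$ has a hidden value $X_i\in\{0,1\}$, equal to $b$ with probability $\beta_r(b)$. It is erased with probability $\epsilon^{\mathrm V}_r$.
- A check of role $s$ is erased with probability $\epsilon^{\mathrm C}_s$.
- Each type-$\tau$ socket has a gate for outgoing messages. The gate is open with probability $\eta_{r(\tau),s(\tau)}$ on the variable side and $\eta_{s(\tau),r(\tau)}$ on the check side.

The bits belonging to a node and its sockets are that node's *noise*.

Write $\mathsf U=\{0,1\}$. Variable $i$ observes $A_i=\mathsf U$ if it is erased, and $A_i=\{X_i\}$ otherwise. An unerased check observes the value $z$ of $f_\theta$ on its neighbors' hidden values.

### C. Logical forcing

For candidate sets $M_{j'}\subseteq\{0,1\}$, $j'\ne j$, define

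$$\Gamma_{\theta,j}(z;M)=\{x_j: f_\theta(x)=z,\ x_{j'}\in M_{j'}\text{ for all }j'\neq j\}.\tag{1}$$

An edge $e$ carries a variable-to-check message $V_e^{(\ell)}$ and a check-to-variable message $C_e^{(\ell)}$. A tilde denotes the received message, which is the sent message if the sender's gate is open and $\mathsf U$ otherwise.

An erased check sends $\mathsf U$. An unerased check sends $C^{(\ell)}_e=\Gamma_{\theta,j}(z;M)$ through socket $j$, where $M$ lists the messages $\widetilde V^{(\ell)}$ at its other sockets. At a variable $i$ with incident edges $\partial i$,

$$V_e^{(0)}=A_i,\qquad V_e^{(\ell+1)}=A_i\cap\bigcap_{e'\in\partial i\setminus\{e\}}\widetilde C^{(\ell)}_{e'},\qquad \widehat M_i^{(L)}=A_i\cap\bigcap_{e\in\partial i}\widetilde C^{(L)}_e .\tag{2}$$

## IV. Density Evolution and Concentration

### A. The value-conditioned recursion

The recursion of [1] runs over types with $m_\tau(\pi)>0$. It starts from $p^{(b)}_{0,\tau}=\epsilon^{\mathrm V}_{r(\tau)}$.

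For $\tau=(\theta,j)$, set $x_j=b$. Independently for each other socket $\sigma=(\theta,j')$, draw $x_{j'}\sim\beta_{r(\sigma)}$. Then let $M_{j'}=\{x_{j'}\}$ with probability $\eta_{r(\sigma),s(\sigma)}\big(1-p_{\ell,\sigma}^{(x_{j'})}\big)$, and $M_{j'}=\mathsf U$ otherwise. Define

$$\varphi^{(b)}_{\ell,\tau}=\mathbb P\big\{\Gamma_{\theta,j}(f_\theta(x);M)=\{b\}\big\},\tag{3}$$

$$h^{(b)}_{\ell,\tau}=1-\big(1-\epsilon^{\mathrm C}_{s(\tau)}\big)\,\eta_{s(\tau),r(\tau)}\,\varphi^{(b)}_{\ell,\tau},\tag{4}$$

$$p^{(b)}_{\ell+1,\tau}=\epsilon^{\mathrm V}_{r(\tau)}\,\mathbb E_{\pi^\tau}\prod_\sigma\big(h^{(b)}_{\ell,\sigma}\big)^{d_\sigma-\mathbf 1\{\sigma=\tau\}},\tag{5}$$

$$P^{(L)}_{\mathrm{DE}}=\mathbb E_\pi\Big[\epsilon^{\mathrm V}_r\sum_b\beta_r(b)\prod_\sigma\big(h^{(b)}_{L,\sigma}\big)^{d_\sigma}\Big].\tag{6}$$

### B. Concentration

*Empirical statistics.* Let $P^{(L)}_{\mathrm{bit}}$ be the fraction of variables with $\widehat M^{(L)}_i=\mathsf U$. Among type-$\tau$ edges whose variable has value $b$, let $\widehat p^{(b)}_{L,\tau}$ be the fraction with $V^{(L)}_e=\mathsf U$. Put $q_{\tau,b}=m_\tau(\pi)\beta_{r(\tau)}(b)$.

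*The typed tree.* Let $R=2L+2$. The Galton–Watson tree $\mathcal T(\pi)$ has a root variable with profile drawn from $\pi$. Each vertex at depth less than $R$ has one child through every socket except the one leading to its parent. The child is entered through a socket of the same type. A check entered through $(\theta,j)$ has template $\theta$, and a variable entered through $\tau$ has an independent profile drawn from $\pi^\tau$.

All vertices receive independent noise. Unused sockets at depth $R$ are discarded, and trees are taken up to isomorphism. Define the total-variation distance

$$\Delta_{n,L}=d_{\mathrm{TV}}\big(\mathcal T(\pi_n),\mathcal T(\pi)\big).$$

Both trees receive noise by the same rule, so omitting the noise would not change this distance.

**Theorem 1 (Density evolution and concentration).** *In the model of Section III, fix $L\ge0$ and put*

$$N=1+D+\dots+D^{2L+2},\qquad a_L=\frac1{4N^2},\qquad b_{n,L}=\frac{|\mathbb T|N^2}{n}+\Delta_{n,L}.$$

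*(a) For every $n$ and every $t>0$,*

$$\mathbb P\Big\{\big|P^{(L)}_{\mathrm{bit}}-P^{(L)}_{\mathrm{DE}}\big|>b_{n,L}+t\Big\}\le2e^{-a_Lnt^2}.\tag{7}$$

*(b) We have $\Delta_{n,L}\le (ND/m_*)\|\pi_n-\pi\|_1$. Hence $b_{n,L}=O(n^{-1/2})$ if the profile counts are within $O(\sqrt n)$ of $n\pi$, and $b_{n,L}=O(1/n)$ if they are exact or within $O(1)$.*

*(c) Suppose $\pi_n\to\pi$. For each $\delta>0$ and all sufficiently large $n$,*

$$\mathbb P\big\{|P^{(L)}_{\mathrm{bit}}-P^{(L)}_{\mathrm{DE}}|>\delta\big\}\le2e^{-a_Ln\delta^2/4}.$$

*In particular $P^{(L)}_{\mathrm{bit}}\to P^{(L)}_{\mathrm{DE}}$ in probability. Also $\widehat p^{(b)}_{L,\tau}\to p^{(b)}_{L,\tau}$ in probability whenever $q_{\tau,b}>0$.*

*Proof outline.* Lemma 1 compares the neighborhood of a random variable with $\mathcal T(\pi_n)$, given any $k$ earlier inspections. Lemma 2 evaluates the decoder on the tree. The coin calculation of Section I-A completes the proof. The Appendix gives all details.

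**Remark 1 (Constants).** Since $N\le2D^{2L+2}$, we have $a_L\ge1/(16D^{4L+4})$. The constant in [1] is $1/(CD^{4L+7})$. We do not claim that ours is optimal.

**Remark 2 (The offset).** In [1], $\Delta_{n,L}$ is displayed for socket-rooted trees and transferred to variable-rooted trees up to constant factors. We define it directly for the latter. Under the rounding assumed in [1], the offset can be removed altogether. Suppose $b_{n,L}\le B/\sqrt n$ for all $n$, and put $a'=\min\{a_L/4,\ (\ln2)/(4B^2)\}$. Then

$$\mathbb P\big\{|P^{(L)}_{\mathrm{bit}}-P^{(L)}_{\mathrm{DE}}|>t\big\}\le2e^{-a'nt^2}\qquad\text{for all }n\text{ and }t>0 .$$

For $t\ge2B/\sqrt n$ this follows from (7) at $t/2$. For smaller $t$ the right side is at least $1$.

**Corollary 1 (Small erasure rates).** *In the setting of Theorem 1, let $\gamma=P^{(L)}_{\mathrm{DE}}+b_{n,L}$. For every $t>0$,*

$$\mathbb P\big\{P^{(L)}_{\mathrm{bit}}>\gamma+t\big\}\le\exp\Big(-\frac{a_Lnt^2}{\gamma+t}\Big).$$

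*Proof.* This is (11) below, applied to the indicator that the root is unresolved. ∎

*In words.* The probability of exceeding $2\gamma$ has an exponent linear in $\gamma$, where (7) gives a quadratic one.

## V. Outlook

### A. Limitations

Like [1, Theorem 1], our result concerns the multigraph ensemble with bounded degrees and independent erasures. It does not cover correlated failures, wrong certificates, or the limit $L\to\infty$ at fixed $n$.

### B. Deterministic locally tree-like graphs

When the graph is fixed, an inspection reveals only noise. The same argument then recovers [1, Theorem 8].

**Corollary 2 (Deterministic graphs).** *Fix $L$. Let $G_n$ be deterministic typed factor graphs with $n$ variables, degrees at most $D$, and the noise of Section III-B. For every $n$ and $t>0$,*

$$\mathbb P\big\{|P^{(L)}_{\mathrm{bit}}-\mathbb EP^{(L)}_{\mathrm{bit}}|>t\big\}\le2e^{-a_Lnt^2}.$$

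*If the typed radius-$R$ ball around a uniform variable converges in law to $\mathcal T(\pi)$ with its noise omitted, then $\mathbb EP^{(L)}_{\mathrm{bit}}\to P^{(L)}_{\mathrm{DE}}$.*

The proof is in part D of the Appendix.

## VI. Conclusion

For bounded degrees and a fixed number of rounds, the collision estimate behind the DE mean also gives exponential concentration. It only has to be stated conditionally on earlier inspections. The decoder enters only through its locality and the calculation on the tree.

## Appendix: Detailed Proof of Theorem 1

### A. Computation trees after earlier queries

The *computation tree* $T_i$ of a variable $i$ consists of the walks from $i$ of length at most $R$ that never immediately reverse an edge. Each walk carries the role or template, the socket types, and the noise of its endpoint. As before, unused sockets at depth $R$ are discarded. This is a tree even if $G_n$ has cycles, and it has at most $N$ vertices.

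A *query* picks a uniform variable $I$ and builds $T_I$ breadth first. It requests the partner of each socket it leaves through and reads the noise of each node it visits. Make successive queries on the same graph and noise, with independent roots $I_1,I_2,\dots$. Let $H_k$ record all roots, pairs, and noise seen in the first $k$ queries.

**Lemma 1 (One more query).** *For every $[0,1]$-valued function $g$ on trees and every $k\ge0$,*

$$\mathbb E\big[g(T_{I_{k+1}})\mid H_k\big]\le\mathbb E\,g(\mathcal T(\pi_n))+\frac{(k+|\mathbb T|)N^2}{n}.\tag{8}$$

*Proof.* Fix $H_k$, and let $S$ be the set of nodes visited so far. Then $|S|\le kN$.

An *ideal* query follows the same procedure, but samples with replacement. It answers each type-$\tau$ request by a fresh uniform choice among all $n_\tau$ type-$\tau$ sockets on the other side, and it draws fresh noise at every visit. The owner of a uniform variable-side socket of type $\tau$ has profile law $\pi_n^\tau$. The ideal query therefore produces exactly $\mathcal T(\pi_n)$.

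A *run* is the sequence of answers in a query, starting with its root. Call a run *clean* if it avoids $S$ and visits no node twice.

*Each clean run is at least as likely in the real query as in the ideal one.* Compare the two step by step. The root has probability $1/n$ in both. Given everything seen so far, the unexposed real sockets of each type are paired uniformly, and unread noise has its original law.

Every exposed pair joins two visited nodes. Along a clean run, the requesting socket is therefore unexposed, because its node is outside $S$ and has been visited only once. The prescribed partner is also unexposed, because its node is new. That partner thus has real probability at least $1/n_\tau$, which is its ideal probability. The new node's noise has the same law in both queries. Multiplying over the steps proves the claim.

Let $\varepsilon$ be the probability that the ideal run is not clean. Summing $1-g$ over clean runs gives

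$$\mathbb E\big[1-g(T_{I_{k+1}})\mid H_k\big]\ge\mathbb E\big[1-g(\mathcal T(\pi_n))\big]-\varepsilon .$$

It remains to show that $\varepsilon\le(k+|\mathbb T|)N^2/n$.

*The ideal run is usually clean.* We claim that each node is visited at depth $\rho$ at most $D^\rho/n$ times in expectation. This holds for $\rho=0$. Suppose it holds for some $\rho<R$. All visits at depth $\rho$ lie on one side of the graph, which has $n_\tau$ sockets of type $\tau$. Hence

$$\mathbb E\,\#\{\text{type-}\tau\text{ requests from depth }\rho\}\le n_\tau D^\rho/n .\tag{9}$$

Each such request selects a given opposite socket of that type with probability $1/n_\tau$. A node has at most $D$ sockets, so the claim follows for $\rho+1$.

Summing over depths, the run meets $S$ with probability at most $|S|N/n\le kN^2/n$.

A type-$\tau$ request returns to one of the at most $N$ nodes already visited in the run with conditional probability at most $ND/n_\tau$. By (9), a repeat has probability at most

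$$\sum_{\tau:\,n_\tau>0}\ \sum_{\rho<R}\frac{n_\tau D^\rho}{n}\cdot\frac{ND}{n_\tau}\le\frac{|\mathbb T|N^2}{n}.$$

Adding the two bounds proves (8). ∎

### B. The recursion on the typed tree

Run the decoder on a tree, passing messages toward the root. This defines $V^{(\ell)}$ at nonroot variables of depth at most $R-2\ell$, and $C^{(\ell)}$ at checks of depth at most $R-2\ell-1$. The root can then compute $\widehat M^{(L)}$ and all its messages $V^{(L)}_e$ from (2).

On $T_i$ these equal the actual outputs at $i$ in $G_n$. Indeed, by induction on $\ell$, each update on the tree has the same inputs as the corresponding update in the graph.

**Lemma 2 (Tree values).** *On $\mathcal T(\pi)$, the root has $\widehat M^{(L)}=\mathsf U$ with probability $P^{(L)}_{\mathrm{DE}}$. If $q_{\tau,b}>0$, the expected number of type-$\tau$ root edges $e$ with $X_{\mathrm{root}}=b$ and $V^{(L)}_e=\mathsf U$ is $q_{\tau,b}\,p^{(b)}_{L,\tau}$.*

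*Proof.* Every message contains the true value of its variable. This holds for $A_i$, the true assignment is a witness in (1), and gates and intersections preserve the property. Each message is thus the true singleton or $\mathsf U$.

Consider a type-$\tau$ edge whose variable has value $b$. We show by induction that an upward $V^{(\ell)}$ on this edge equals $\mathsf U$ with probability $p^{(b)}_{\ell,\tau}$, and an upward $\widetilde C^{(\ell)}$ does so with probability $h^{(b)}_{\ell,\tau}$. The assertion for $V^{(0)}$ is immediate.

At a check, the child subtrees are independent of each other and of the parent's value. A child's sent message does not depend on the gate it is about to cross. By the assertion for $V^{(\ell)}$, the children's values and received messages therefore have the joint law used in (3). The check's erasure bit and upward gate are independent of these, which gives (4).

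At a variable, condition on its profile and value. Its erasure bit and the messages from its children are then independent. An intersection equals $\mathsf U$ exactly when every term does. Multiplying the probabilities and averaging over $\pi^\tau$ gives (5), which completes the induction.

At the root, the same product over all edges, averaged over $\pi$ and $b$, is (6). For the last assertion, omit one type-$\tau$ edge from the product and sum over its $d_\tau$ choices. A profile then has weight $\beta_r(b)\,d_\tau\pi(r,d)=q_{\tau,b}\,\pi^\tau(r,d)$. The result follows from (5), or from the initial condition if $L=0$. ∎

### C. Concentration by Markov's inequality

Let $g$ be a $[0,1]$-valued function on trees, and let $t>0$. Put

$$\bar g=\frac1n\sum_i g(T_i),\qquad \gamma=\mathbb E\,g(\mathcal T(\pi))+b_{n,L},\qquad k=\Big\lceil\frac{nt}{2N^2}\Big\rceil .$$

For $0\le j<k$ we have $jN^2/n\le t/2$. Lemma 1 and the definition of $\Delta_{n,L}$ thus give $\mathbb E[g(T_{I_{j+1}})\mid H_j]\le\gamma+t/2$. Given the graph and noise, the roots are independent and uniform. Since $H_j$ determines the first $j$ trees,

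$$\mathbb E\,\bar g^{\,k}=\mathbb E\prod_{j=1}^k g(T_{I_j})\le(\gamma+t/2)^k .\tag{10}$$

Markov's inequality gives

$$\mathbb P\{\bar g>\gamma+t\}\le\Big(1-\frac{t}{2(\gamma+t)}\Big)^k\le\exp\Big(-\frac{a_Lnt^2}{\gamma+t}\Big).\tag{11}$$

The event is empty if $\gamma+t\ge1$, so its probability is always at most $e^{-a_Lnt^2}$. Applying this also to $1-g$ yields

$$\mathbb P\big\{|\bar g-\mathbb E\,g(\mathcal T(\pi))|>b_{n,L}+t\big\}\le2e^{-a_Lnt^2}.\tag{12}$$

*Proof of Theorem 1.* (a) In (12), let $g$ indicate that the root is unresolved. Then $\bar g=P^{(L)}_{\mathrm{bit}}$, and its tree mean is $P^{(L)}_{\mathrm{DE}}$ by Lemma 2.

(b) Grow $\mathcal T(\pi_n)$ and $\mathcal T(\pi)$ together, coupling each profile draw optimally until the first disagreement. There are at most $N$ draws. Any type $\tau$ requested before a disagreement belongs to a template present in both trees, so by balance it has positive mass under both laws.

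For nonzero vectors $u,v$ and any norm, $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|v\|$. Taking $u=d_\tau\pi_n$ and $v=d_\tau\pi$ shows that this draw fails with probability

$$\tfrac12\|\pi_n^\tau-\pi^\tau\|_1\le (D/m_*)\,\|\pi_n-\pi\|_1 .$$

The root draw obeys the same bound because $m_*\le D$. A union bound proves (b).

(c) By (b), eventually $b_{n,L}\le\delta/2$. Then (7) with $t=\delta/2$ gives the tail bound.

After division by $Dn$, the numerator and denominator of $\widehat p^{(b)}_{L,\tau}$ are both averages $\bar g$ of $[0,1]$-valued tree functions. The first has tree mean $q_{\tau,b}\,p^{(b)}_{L,\tau}/D$ by Lemma 2. The second has tree mean $q_{\tau,b}/D>0$. By (12), both converge in probability to these means. Their ratio therefore converges in probability to $p^{(b)}_{L,\tau}$. ∎

### D. Deterministic graphs

*Proof of Corollary 2.* The first $k$ queries read the noise of at most $kN$ nodes. At most $kN^2$ variables lie within distance $R$ of those nodes. For every other variable $i$, conditioning on $H_k$ leaves the law of $T_i$ unchanged. Hence

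$$\mathbb E[g(T_{I_{k+1}})\mid H_k]\le\mathbb E\,\bar g+kN^2/n .$$

Thus (10) and (11) hold with $\gamma=\mathbb E\,\bar g$. Applying them to the unresolved indicator and its complement gives the tail bound.

There are finitely many typed balls of radius $R$, so their convergence in law is convergence in total variation. When the ball around $i$ is a tree, $T_i$ is that ball with independent noise. Lemma 2 now gives $\mathbb EP^{(L)}_{\mathrm{bit}}\to P^{(L)}_{\mathrm{DE}}$. ∎
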